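# Energy statistic ABC without moments: heavy tails set the temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data have two moments, approximate Bayesian computation (ABC) via the energy statistic has a simple large sample limit: the prior, multiplied by the weight function evaluated at the population energy distance. We ask what the pseudo-posterior does when the moments are missing. For location-type models with tail index $\alpha$, in any dimension, we show that the known limit persists for $\alpha>1/2$ and gives way to a random limit at $\alpha=1/2$. For $\alpha<1/2$, the limit is a Gibbs posterior that depends on the weight function only through its exponential decay rate. Thus, at a fixed tolerance, slowly decaying weights return the prior, exponential weights are unaffected, and rejection ABC becomes consistent. For univariate data with infinite mean, we obtain the exact asymptotics of the effective temperature. In particular, when $\alpha<1/2$, fixed-tolerance rejection ABC is asymptotically normal with variance of order $n^{-(1-2\alpha)}$. On the other hand, rejection ABC returns the prior if its acceptance rate tends to zero as $\exp\{-o(n^{(1-2\alpha)/(1+\alpha)})\}$.

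## 1 Introduction

Bayesian inference requires a likelihood, and many models that are easy to simulate have likelihoods that are hard to evaluate. Approximate Bayesian computation (ABC) handles such models by weighting draws from the prior according to how closely their simulated data resemble the observations; see Sisson et al. (2019). Heavy-tailed laws, such as the stable laws, are a standard application (Peters et al., 2012).

Resemblance can be measured without summary statistics, through a discrepancy between empirical distributions. Examples include the maximum mean discrepancy (Park et al., 2016), the Kullback–Leibler divergence (Jiang et al., 2018) and the Wasserstein distance (Bernton et al., 2019). Nguyen et al. (2020) proposed the energy statistic (ES), together with a general weight function $w$. Under a second moment condition, they proved that the pseudo-posterior converges to the density proportional to
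$$\pi(\theta)\,w(\mathcal E(\theta)), \tag{1}$$
where $\pi$ is the prior and $\mathcal E(\theta)$ is the energy distance between the laws indexed by $\theta$ and by the true parameter $\theta_0$.

The pseudo-posterior is defined whether or not moments exist. For a location parameter, so is (1). In this article, we ask whether the former still converges to the latter, and, if not, what it converges to.

The answer changes at tail index $\alpha=1/2$. Below this value, the extreme observations make the ES diverge, by an amount that hardly depends on $\theta$. They then act as a heat bath. Whichever weight the user chooses, the parameter experiences an exponential one, and the pseudo-posterior approaches a Gibbs posterior
$$\pi^{(\beta)}(\theta)\propto\pi(\theta)\,e^{-\beta\mathcal E(\theta)}. \tag{2}$$
Theorem 1 proves this in every dimension, with $\beta\in[0,\infty]$ equal to the exponential decay rate of $w$, whenever that rate exists.

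Theorem 2 identifies the inverse temperature $\beta_n$ at sample size $n$, for univariate data and for tolerances that may vary with $n$. For $w(u)=\exp(-u^q/\epsilon)$ with fixed $\epsilon$, it gives
$$\beta_n=\text{constant}\times n^{(1-2\alpha)(q-1)/(q+\alpha)},$$
and rejection ABC corresponds to $q=\infty$. Rejection ABC is therefore consistent without any decrease of the tolerance, and it concentrates faster when the tails are heavier. We also determine what this costs in acceptance probability.

Limits of the type (1) are obtained by Jiang et al. (2018), Miller and Dunson (2019) and Nguyen et al. (2020), all of whom require the sample discrepancy to converge. The concentration results of Frazier et al. (2018) and Bernton et al. (2019) use decreasing tolerances. Legramanti et al. (2025) allow discrepancies that do not converge, and bound the support of the limiting pseudo-posterior, but that analysis concerns uniformly bounded test functions. We know of no earlier result that identifies the limit when the discrepancy diverges at the true parameter.

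Sections 2 and 3 describe the algorithm, the statistic and our assumptions. Section 4 contains the results and their proofs. Examples follow in Section 5, and Section 6 concludes.

## 2 Importance sampling ABC

We observe independent and identically distributed (IID) vectors $X_1,\dots,X_n\in\mathbb R^d$ with density $f=f(\cdot|\theta_0)$. We write $\mathbb P_X$ and $\mathbb E_X$ for probability and expectation given these observations. The parameter $\theta\in\mathbb T\subset\mathbb R^p$ has prior density $\pi$. Let $V_\theta$ be the discrepancy between the observations and an independent IID sample $Y^\theta_1,\dots,Y^\theta_n$ from $f(\cdot|\theta)$.

A weight function is a non-increasing function $w:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and is positive somewhere on $(0,\infty)$. Importance sampling ABC targets the pseudo-posterior
$$\pi_n(\theta)=\frac{\pi(\theta)L_n(\theta)}{c_n},\qquad L_n(\theta)=\mathbb E_X\,w(V_\theta),\qquad c_n=\int\pi L_n .$$
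The usual weights are, for $u\ge0$,
$$w(u)=\exp(-u^q/\epsilon)\quad(0<q<\infty),\qquad w(u)=\mathbf 1\{u<\epsilon\}\quad(q=\infty). \tag{3}$$
The last one gives rejection ABC, for which $c_n$ is the acceptance probability.

We say that a positive weight has *decay rate* $\beta\in[0,\infty]$ if $w(u+s)/w(u)\to e^{-\beta s}$ as $u\to\infty$, for each $s>0$. A weight that vanishes for large $u$ is assigned the rate $\infty$. In (3), the rate is $0$ for $q<1$, $1/\epsilon$ for $q=1$, and $\infty$ for $q>1$.

## 3 The energy statistic without moments

### 3.1 The V-statistic

As in Nguyen et al. (2020), we take
$$V_\theta=\frac1{n^2}\sum_{i,j=1}^n\Big(2\|X_i-Y_j^\theta\|-\|X_i-X_j\|-\|Y_i^\theta-Y_j^\theta\|\Big).$$
Let $\mathcal H$ be the $L^2$ space of the measure $\Gamma(\frac{d+1}2)\pi^{-(d+1)/2}\|t\|^{-d-1}\,\mathrm dt$, regarded as a real Hilbert space. Let $\phi(x)\in\mathcal H$ be the function $t\mapsto e^{\mathrm it\cdot x}-1$. Then (Székely and Rizzo, 2013)
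$$\|\phi(x)-\phi(y)\|^2=2\|x-y\|,\qquad V_\theta=\frac1{n^2}\Big\|\sum_j\phi(Y_j^\theta)-\sum_i\phi(X_i)\Big\|^2. \tag{4}$$
We define $\mathcal E(\theta)$ as the squared $\mathcal H$-norm of the difference between the characteristic functions of $f(\cdot|\theta)$ and $f$. This definition needs no moments, and it gives the usual energy distance when first moments exist.

### 3.2 Heavy-tailed models

We make two assumptions.

**A1.** For some $\alpha>0$ and some positive continuous function $a$ on the unit sphere, $\|x\|^{d+\alpha}f(x)-a(x/\|x\|)\to0$ as $\|x\|\to\infty$.

**A2.** There is a measurable family of couplings of $Y\sim f$ and $Y^\theta\sim f(\cdot|\theta)$ such that $\|Y^\theta-Y\|\le\rho(\theta)\le\rho<\infty$.

Assumption A2 covers any simulator that adds heavy-tailed noise, with a fixed law, to a bounded and possibly random signal that depends on $\theta$. Some agreement between the tails is needed for (1) to be meaningful. For example, if $d=1$ and $\alpha\le1/2$, then a change of scale makes $\mathcal E(\theta)$ infinite.

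We generate the simulated data as IID pairs $(Y_j,Y_j^\theta)$. We write $V$ for the statistic computed from $Y_1,\dots,Y_n$, and we put
$$G_n(u)=\mathbb P_X(V<u).$$

### 3.3 Related methods

Distributions such as (2) arise in generalized Bayesian inference (Bissiri et al., 2016), whose relation to ABC is discussed by Schmon et al. (2020). Järvenpää et al. (2025) observe that translating the discrepancy has no effect under the exponential weight. They show that this weight gives a Gibbs posterior when the discrepancy is modelled as Gaussian with constant variance. The same invariance explains why $q=1$ is special below. The fact that half a moment suffices for $\phi(X)$ to be integrable is known; see Sejdinovic et al. (2013).

We borrow two ideas from statistical mechanics. First, a small part of a large system with constrained energy follows a Boltzmann law (Khinchin, 1949). Second, $-|x-y|$ is the one-dimensional Coulomb potential (Lenard, 1961; Baxter, 1963), so the simulated points form a Coulomb gas in which the observations are frozen charges. An electrostatic reading of two-sample statistics appears in Zech and Aslan (2003), and a thermodynamic treatment of ABC appears in Albert et al. (2015).

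## 4 Theoretical results

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $\theta$, and that may change from line to line.

### 4.1 Behavior as $n\to\infty$ with a fixed weight function

We first show that $V_\theta-V$ is well behaved, even when $V$ is not.

**Lemma 1.** *Under A2, $|V_\theta-V|\le4\rho$. For $\eta>0$, put $r_n(\theta)=\mathbb P_X(|V_\theta-V-\mathcal E(\theta)|>\eta)$. Then, for some $c>0$, we have $\int\pi r_n\le e^{-cn}$ with probability tending to one.*

*Proof.* We have
$$V_\theta-V=\frac2{n^2}\sum_{i,j}\big(\|Y_j^\theta-X_i\|-\|Y_j-X_i\|\big)-\frac1{n^2}\sum_{i,j}\big(\|Y_i^\theta-Y_j^\theta\|-\|Y_i-Y_j\|\big).$$
The two kinds of summand are bounded in absolute value by $\rho$ and $2\rho$, which gives the first claim. Moreover, replacing one $X_i$ or one pair $(Y_j,Y_j^\theta)$ changes the expression by at most $12\rho/n$.

Next, $\mathcal E(\theta)=\mathbb E\langle\phi(Y_1^\theta)-\phi(Y_1),\phi(Y_2^\theta)-\phi(Y_2)\rangle$. Polarization in (4) therefore gives $|\mathbb E(V_\theta-V)-\mathcal E(\theta)|\le2\rho/n$. By the bounded differences inequality, $\mathbb E\,r_n(\theta)\le e^{-2cn}$ for large $n$, uniformly in $\theta$. Markov's inequality completes the proof. ∎

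The next lemma shows that small values of $V$ are much less rare than the exceptional event of Lemma 1. It also shows that, for $\alpha<1/2$, the tails use up whatever tolerance they are given.

**Lemma 2.** *Assume A1, and let $0<u<u'$.*

*(a) $\log G_n(u)=o_P(n)$.*

*(b) If $\alpha<1/2$, then $G_n(u)/G_n(u')\to0$ in probability.*

*Proof.* (a) Partition $\mathbb R^d$ into congruent cubes of diameter $u/4$, with probabilities $P_k$ under $f$. If the two samples have the same count in every cube, then $V\le u/2$, by (4) and the triangle inequality. Hence $\mathbb E[-\log G_n(u)]$ is at most the entropy of the vector of observed counts. This entropy is at most $\sum_k\min\{\log(n+1),\,n\,h(P_k)\}$, where $h$ is the binary entropy function. Assumption A1 gives $\sum_kh(P_k)<\infty$, so the bound is $o(n)$ by dominated convergence.

(b) For smooth, compactly supported $g$, Fourier inversion and the Cauchy–Schwarz inequality give
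$$\Big|\sum_jg(Y_j)-\sum_ig(X_i)\Big|\le n\sqrt V\,\|g\|_*,\qquad\|g\|_*^2=C_d\int|\hat g(t)|^2\|t\|^{d+1}\,\mathrm dt. \tag{5}$$
Fix a smooth $g$ with $\mathbf 1_{B(0,1/2)}\le g\le\mathbf 1_{B(0,1)}$, where the balls are open. Put $g_{x,r}=g((\cdot-x)/r)$, so that $\|g_{x,r}\|_*^2=C_0/r$ for a constant $C_0$.

Fix $M\in\mathbb N$, and let $x_1,\dots,x_M$ be the observations of largest norm. Since $\alpha<1/2$, we can choose $r$ with $n^2\ll r\ll n^{1/\alpha}$. After division by $n^{1/\alpha}$, the $M+1$ largest norms converge in law to distinct positive limits. Hence, with probability tending to one, the balls $B(x_i,2r)$ are disjoint, each contains one observation, and $f$ varies by a factor $1+o(1)$ on each. We fix such data.

Suppose that $V<u$. Applying (5) to $g_{x_i,r}$ and $g_{x_i,2r}$ shows that, for large $n$, the ball $B(x_i,r)$ contains exactly one simulated point $y_i$. Put $\ell_i=\|y_i-x_i\|$. The function $g_{x_i,\ell_i}$ vanishes at every simulated point, so (5) gives $\ell_i\le C_0un^2$.

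Now apply (5) to $\sum_i\ell_ig_{x_i,\ell_i}$. Away from the origin, the Fourier transform of $\|t\|^{d+1}$ is a constant multiple, possibly zero, of $\|x\|^{-2d-1}$. Each cross term in the squared norm is thus $O((\ell_i\ell_j)^{d+1}r^{-2d-1})=o(n^2)$. It follows that $(\sum\ell_i)^2\le un^2\{C_0\sum\ell_i+o(n^2)\}$. For large $n$, we obtain
$$\sum_{i=1}^M\ell_i\le2C_0un^2, \tag{6}$$
with a constant that does not depend on $M$.

For $\eta>0$, move each $y_i$ to $y_i'=x_i+(1+\eta)(y_i-x_i)$, and leave the other simulated points in place. Each $y_i'$ remains in $B(x_i,r)$, so this map is injective on $\{V<u\}$. It multiplies probabilities by $(1+\eta)^{dM}(1+o(1))$. Furthermore,
$$\Big\|\sum_i\{\phi(y_i')-\phi(y_i)\}\Big\|^2=2\eta\sum_i\ell_i+O(n^4/r),$$
because each cross term is a mixed second difference of the Euclidean norm, at distance at least $r$ from the origin.

By (4) and (6), there is an $\eta>0$, independent of $M$, for which the image lies in $\{V<u'\}$ for large $n$. Therefore $G_n(u)/G_n(u')\le(1+\eta)^{-dM}+o(1)$. Since $M$ is arbitrary, the claim follows. ∎

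To describe the critical case $\alpha=1/2$, let $\xi$ be a Poisson process with intensity $\nu(\mathrm dx)=a(x/\|x\|)\|x\|^{-d-1/2}\,\mathrm dx$, and put
$$S=\lim_{r\downarrow0}\Big\{\sum_{x\in\xi,\ \|x\|>r}\phi(x)-\int_{r<\|x\|\le1}\phi\,\mathrm d\nu\Big\}.$$
The limit exists in probability in $\mathcal H$, since $\int_{\|x\|\le r}\|\phi\|^2\,\mathrm d\nu=Cr^{1/2}$. Let $S'$ be an independent copy of $S$, and let $\mu$ be the conditional law of $\|S-S'\|^2$ given $S$.

**Theorem 1.** *Assume A1 and A2, and fix a weight function $w$. Suppose that the prior law of $\mathcal E(\theta)$ has no atoms and has $0$ in its support.*

*(i) If $\alpha>1/2$, then $\pi_n$ converges in $L^1$, in probability, to the density proportional to (1).*

*(ii) If $\alpha=1/2$, then $\pi_n$ converges in law, as a random element of $L^1$, to the density proportional to $\pi(\theta)\int w(\mathcal E(\theta)+v)\,\mu(\mathrm dv)$.*

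*(iii) Let $\alpha<1/2$, and let $w$ have decay rate $\beta$. If $\beta<\infty$, then $\|\pi_n-\pi^{(\beta)}\|_1\to0$ in probability. If $\beta=\infty$, then $\int_{\{\mathcal E>\eta\}}\pi_n\to0$ in probability, for every $\eta>0$.*

*Proof.* *Parts (i) and (ii).* Let $\mu_n$ be the conditional law of $V$ given the observations. If $\alpha>1/2$, then $\mathbb E\|\phi(X_1)\|<\infty$. The law of large numbers in $\mathcal H$ gives $V\to0$, and so $\mu_n\to\delta_0$ in probability.

If $\alpha=1/2$, homogeneity gives $V=\|S_n-S_n'\|^2$, where
$$S_n=\sum_i\phi(X_i/n^2)-n\,\mathbb E\big[\phi(X_1/n^2);\|X_1\|\le n^2\big]$$
and $S_n'$ is formed in the same way from the $Y_j$. Outside any ball $B(0,r)$, the points $X_i/n^2$ converge to $\xi$ in total variation, and their intensity converges to $\nu$. The centred sum over the points inside the ball has second moment at most $Cr^{1/2}$. Thus $S_n\to S$ in law, and the extended continuous mapping theorem gives $\mu_n\to\mu$ in law. Almost surely, $S$ lies in the support of its own law, so $0$ lies in the support of $\mu$.

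In both cases, draw $\theta$ from $\pi$. Then $V+\mathcal E(\theta)$ has an atomless limit law, and it differs from $V_\theta$ by $o_P(1)$, by Lemma 1. As $w$ has countably many discontinuities, $L_n-\int w(\mathcal E+v)\,\mu_n(\mathrm dv)\to0$ in $L^1(\pi)$, in probability.

For any probability measure $m$, Fubini's theorem shows that $v\mapsto w(\mathcal E(\theta)+v)$ is continuous $m$-almost everywhere, for $\pi$-almost every $\theta$. Hence $m\mapsto\int w(\mathcal E+v)\,m(\mathrm dv)$ is continuous from the weak topology to $L^1(\pi)$. The support conditions make the limiting normalizing constant positive. This proves (i) and (ii).

*Part (iii), with $\beta<\infty$.* Put $z_n(s)=\mathbb E_Xw(V+s)$, and let $\mathbb Q$ have density $w(V)/z_n(0)$ with respect to $\mathbb P_X$. By Lemma 2, $z_n(0)=e^{-o_P(n)}$ and, for every $u>0$,
$$\mathbb Q(V<u)\le\frac{G_n(u)}{w(u+1)\,G_n(u+1)}\to0.$$
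By Lemma 1, the prior average of $\mathbb Q(|V_\theta-V-\mathcal E(\theta)|>\eta)$ is at most $e^{-cn}/z_n(0)$, which tends to zero.

The ratio $w(u+s)/w(u)$ is bounded over $u\ge0$ and $|s|\le4\rho$. By monotonicity, it tends to $e^{-\beta s}$ uniformly in these $s$, as $u\to\infty$. Consequently,
$$L_n(\theta)/z_n(0)=\mathbb E_{\mathbb Q}\big[w(V_\theta)/w(V)\big]\to e^{-\beta\mathcal E(\theta)}$$
in $L^1(\pi)$, in probability. Normalization gives the claim.

*Part (iii), with $\beta=\infty$.* Let $u^*=\sup\{u:w(u)>0\}$. We claim that $z_n(s')/z_n(s)\to0$ whenever $0<s<s'<u^*$. If $u^*<\infty$, choose $u\in(u^*-s',u^*-s)$. Then $z_n(s')\le G_n(u^*-s'+\eta')$ for every $\eta'>0$, while $z_n(s)\ge w(u+s)G_n(u)$, and Lemma 2(b) applies. If $u^*=\infty$, then
$$\frac{z_n(s')}{z_n(s)}\le\frac{G_n(u)}{w(u+1+s)\,G_n(u+1)}+\sup_{v\ge u}\frac{w(v+s')}{w(v+s)},$$
and we let $n\to\infty$ and then $u\to\infty$.

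Finally, take $3\eta<u^*$. By Lemma 1, with probability tending to one,
$$\int_{\{\mathcal E>4\eta\}}\pi L_n\le z_n(3\eta)+e^{-cn},\qquad c_n\ge z_n(2\eta)\int_{\{\mathcal E\le\eta\}}\pi-e^{-cn}.$$
Since $z_n(2\eta)=e^{-o_P(n)}$, the ratio of the two left-hand sides tends to zero. ∎

### 4.2 The effective temperature for univariate data

Theorem 1 does not say how quickly, or with what shape, the pseudo-posterior concentrates when $\beta=\infty$. We now answer both questions for $d=1$. Throughout this subsection, A1 and A2 hold with $0<\alpha<1$, and we put $\kappa=\alpha/(1+\alpha)\in(0,1/2)$.

Let $F$ and $F_\theta$ be the distribution functions of $Y$ and $Y^\theta$, and let $D(x)=\#\{j:Y_j\le x\}-\#\{i:X_i\le x\}$. On the line,
$$V=\frac2{n^2}\int D(x)^2\,\mathrm dx,\qquad\mathcal E(\theta)=2\int(F_\theta-F)^2. \tag{7}$$

Besides Hoeffding's inequality and Kingman's subadditive ergodic theorem, we use three classical facts. In the last two, $N(v)$ counts the points in $[0,v]$ among $m$ IID uniform points in $[0,1]$.

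- **F1** (Barbour and Hall, 1984). Restricted to a set of probability $P$, an IID sample is within total variation distance $P$ of the Poisson process with the same intensity.
- **F2** (Massart, 1990). $\mathbb P(\sup_v|N(v)-mv|>x)\le2e^{-2x^2/m}$.
- **F3** (Daniels, 1945). $\mathbb P(N(v)\le(m+1)v\text{ for all }v)=1/(m+1)$.

#### 4.2.1 The free energy

Let $\xi$ and $\zeta$ now be independent unit-rate Poisson processes on $(0,\infty)$. For an interval $I=(s,t]$, a function $b\ge0$ and integers $z,z'$, put $W(v)=z+\zeta(s,v]-\xi(s,v]$ and
$$Z_I(z,z')=\mathbb E\Big[e^{-\int_IbW^2}\,\mathbf 1\{W(t)=z'\}\,\Big|\,\xi\Big],\qquad Z_I^0=Z_I(0,0),\qquad Z_I^*=\sup_z\sum_{z'}Z_I(z,z').$$
We have $Z_I^0\le Z_I^*\le1$, and both quantities decrease as $b$ increases. Over adjacent intervals, $Z^0$ is supermultiplicative and $Z^*$ is submultiplicative.

**Lemma 3.** *(a) For constant $b>0$, both $-L^{-1}\log Z^0_{(0,L]}$ and $-L^{-1}\log Z^*_{(0,L]}$ converge in probability, as the integer $L\to\infty$, to the same constant $\lambda(b)\in(0,\infty)$.*

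*(b) The integral $J_\alpha=\int_0^\infty\lambda(s^{-1/\kappa})\,\mathrm ds$ is finite. If $b(t)=(k/t)^{1/\kappa}$, $k\to\infty$ and $b(T)T^2\asymp1$, then both $-\log Z^0_{(0,T]}$ and $-\log Z^*_{(0,T]}$ equal $(J_\alpha+o_P(1))k$.*

*Proof.* (a) Condition on $\zeta(I)=\xi(I)$ and apply Jensen's inequality. Given that both counts equal $m$, the mean of $\int_IW^2$ is $m|I|/3$. Hence
$$\mathbb E[-\log Z_I^0]\le\mathrm{Ent}(|I|)+b|I|^2/3, \tag{8}$$
where $\mathrm{Ent}(L)$ is the entropy of the Poisson law with mean $L$. Kingman's theorem now gives a finite limit $\lambda=\lambda(b)$ for $Z^0$.

With probability tending to one, each unit interval $(i,i+1]\subset(0,L]$ contains at most $\log L$ points of $\xi$, and each run of $\lceil L^{0.2}\rceil$ such intervals includes at least $L^{0.1}$ non-empty ones. We work on this event. Since $W$ decreases only at points of $\xi$, we have $W(i)^2\le2\int_{i-1}^{i+1}W^2+2\log^2L$.

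Consider a path with $b\int W^2\le(\lambda+1)L$. For large $L$, there are integers $s\in[L^{0.9},2L^{0.9}]$ and $t\in[L-2L^{0.9},L-L^{0.9}]$ at which $|W|\le L^{0.1}$. Therefore
$$Z^*_{(0,L]}\le e^{-(\lambda+1)L}+\sum Z_{(s,t]}(z,z'),$$
where the sum runs over these $s,t$ and over $|z|,|z'|\le L^{0.1}$. It has at most $L^3$ terms.

To bound $Z_{(0,s]}(0,z)$ from below, require $\zeta$ and $\xi$ to have equal counts in each unit interval, except in $|z|$ non-empty ones among the last $\lceil L^{0.2}\rceil$. In those, require the counts to differ by the sign of $z$. This event has conditional probability $e^{-o(L)}$, and on it $\int W^2=O(L^{0.9}\log^2L)$. Thus $Z_{(0,s]}(0,z)\ge e^{-o(L)}$, uniformly, and likewise $Z_{(t,L]}(z',0)\ge e^{-o(L)}$.

Since $Z^0_{(0,L]}\ge Z_{(0,s]}(0,z)\,Z_{(s,t]}(z,z')\,Z_{(t,L]}(z',0)$, each term of the sum is at most $e^{o(L)}Z^0_{(0,L]}$. The two limits therefore agree.

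By submultiplicativity, $\lambda\ge\mathbb E[-\log Z^*_{(0,1]}]$. This is positive: if $\xi$ has no point in $(0,1]$, and $\zeta$ has just one, lying in $[1/3,2/3]$, then $\int W^2\ge1/3$ for every $z$.

(b) Choose $\gamma>0$ with $\gamma<\kappa<1/2-\gamma$, and put $\bar\lambda(b)=\min\{b^{1/2-\gamma},b^\gamma\}$. Recall that $\mathrm{Ent}(L)$ is $O(L\log(1/L))$ near zero and $O(\log L)$ near infinity. For constant $b$, cut $I$ into pieces with length of order $\min\{b^{-1/2},b^{-1}\}$ and apply (8). This gives
$$\mathbb E[-\log Z_I^0]\le C|I|\,\bar\lambda(b)\quad\text{whenever }b|I|^2\ge c. \tag{9}$$
In particular, $\lambda\le C\bar\lambda$. The function $s\mapsto\bar\lambda(s^{-1/\kappa})$ is integrable, so $J_\alpha<\infty$.

Now let $b(t)=(k/t)^{1/\kappa}$. Then $T/k\to\infty$, and $b(t)t^2\ge c$ on $(0,T]$. For small $\delta$, cut $(0,\delta k]$ and $(k/\delta,T]$ into intervals whose endpoints have ratio between $2$ and $4$. By (9), their total expected contribution to $-\log Z^0$ is at most $k\,o_\delta(1)$, where $o_\delta(1)\to0$ as $\delta\to0$. For $Z^*$, we bound their contribution by $Z^*\le1$.

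Cut $(\delta k,k/\delta]$ into finitely many intervals of length proportional to $k$, rounding all endpoints to integers. On each, bound $b$ above and below by constants, and apply (a). Supermultiplicativity and submultiplicativity then bound our two quantities by upper and lower Riemann sums of the monotone function $\lambda(s^{-1/\kappa})$. We refine the partition and let $\delta\to0$. ∎

Define
$$C_*=2^\alpha\left[\frac{a(1)^{1-\kappa}+a(-1)^{1-\kappa}}{1+\alpha}\,J_\alpha\right]^{1+\alpha}.$$
From now on, $w$ has the form (3), with $q$ fixed and $\epsilon=\epsilon_n$. Put $u_n=\epsilon_n$ if $q=\infty$, and $u_n=(C_*\epsilon_nn^{1-2\alpha}/q)^{1/(q+\alpha)}$ otherwise. Set
$$K_n=C_*\,n^{1-2\alpha}u_n^{-\alpha},\qquad\beta_n=K_n/u_n. \tag{10}$$
For $q<\infty$, these definitions give $w(tu_n)=\exp(-K_nt^q/q)$. We assume that
$$K_n\to\infty,\qquad\beta_n=o(n/\log n). \tag{11}$$
The first condition says that $u_n$ is small compared with $n^{1/\alpha-2}$, which is the contribution of the most extreme points to $V$.

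**Lemma 4.** *For every $s>0$, $-\log\mathbb E_Xe^{-s\beta_nV}=(s^\kappa/\kappa+o_P(1))K_n$.*

*Proof.* Put $\beta=s\beta_n$ and $R=(n/\beta)^{1/(1-\alpha)}$. Then $R\to\infty$ and $P=\mathbb P(|X_1|>R)\to0$. By F1, we may treat the observations outside $[-R,R]$ as a Poisson process.

The simulated points outside $[-R,R]$ have a density with respect to the law of the same Poisson process. On configurations with $m$ points, it equals
$$\psi(m)=\mathbb P\{\mathrm{Poisson}(n-nP)=n-m\}\big/\,\mathbb P\{\mathrm{Poisson}(n)=n\}.$$
By Stirling's formula, $\psi\le2$ for large $n$. Also, $\psi(m_X)\to1$ in probability at the observed count $m_X=nP+o_P(\sqrt n)$.

In the right tail, substitute $t=n(1-F(x))$, and in the left tail, substitute $t=nF(x)$. The Poisson processes then have unit rate. By (7), each tail contributes $\int_0^{T_\pm}bW^2$ to $\beta V$, where, uniformly in $t\le T_\pm$,
$$b(t)=\frac{2\beta}{n^3f(x)}=(1+o(1))\Big(\frac{k_\pm}t\Big)^{1/\kappa},\qquad k_\pm=\frac{a(\pm1)^{1-\kappa}}\alpha\big(2\beta n^{1/\alpha-2}\big)^\kappa.$$
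Moreover, $k_\pm\asymp K_n$ and $b(T_\pm)T_\pm^2\asymp\beta R^{1-\alpha}/n=1$. Discarding the integral over $[-R,R]$ gives $\mathbb E_Xe^{-\beta V}\le2Z_+^*Z_-^*$, where the subscript indicates the tail.

For a lower bound, require the two samples to have equal counts in each tail. The remaining points of both samples are then IID from $f$ conditioned on $[-R,R]$. Jensen's inequality gives $\mathbb E_Xe^{-\beta V}\ge\psi(m_X)Z_+^0Z_-^0e^{-U}$, where $U\ge0$ and
$$\mathbb EU\le\frac{C\beta}n\int_{-R}^R(1+|x|)^{-\alpha}\,\mathrm dx=O(1).$$
By monotonicity in $b$, Lemma 3(b) applies to both bounds. Finally, (10) gives $(k_++k_-)J_\alpha=s^\kappa K_n/\kappa$. ∎

#### 4.2.2 The response to a shift of the discrepancy

Lemma 4 has an error $o_P(K_n)$ in the exponent, whereas we need ratios with relative error $o(1)$. We close this gap by using isolated observations to measure the temperature.

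For $\Lambda\in\mathbb N$, put $r=\Lambda n^2/(2\beta_n)$ and $R=(nr)^{1-\kappa}$. Then $R\to\infty$, $R/r\asymp\Lambda^{-\kappa}K_n$, and $nrf\asymp1$ on $[R,2R]$, with constants that do not depend on $\Lambda$. Divide $[R,2R]$ into cells of length $5r$, discarding any remainder. Call an observation *isolated* if it lies in the middle fifth of a cell that contains no other observation.

Let $\Delta_X$ and $\Delta_Y$ be the Kolmogorov distances from $F$ to the empirical distribution functions of the $X_i$ and of the $Y_j$. By (11), we can choose $\delta_n$ with $n\delta_n^2/\log n\to\infty$ and $\beta_n\delta_n^2\to0$. Consider the following properties of the data.

- **D1.** The conclusion of Lemma 4 holds with $o(1)$, for all $s>0$.
- **D2.** For each $\Lambda$, there are eventually at least $c_0\Lambda^{-\kappa}K_n$ isolated observations, where $c_0>0$ does not depend on $\Lambda$.
- **D3.** Eventually, $\Delta_X\le\delta_n$.

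For fixed $s$ and $\Lambda$, the corresponding statements hold in probability. For D2, this follows from F1 and the law of large numbers over the cells. For D3, it follows from F2. By a diagonal argument and monotonicity in $s$, every subsequence has a further subsequence along which D1–D3 hold almost surely. To prove convergence in probability, we may therefore fix data that satisfy D1–D3, and we do so.

**Lemma 5.** *We have $\log\mathbb E_Xw(V)=-(1/\alpha+1/q+o(1))K_n$. Furthermore,*
$$\Phi_n(s):=\frac{\mathbb E_Xw(V+s/\beta_n)}{\mathbb E_Xw(V)}\to e^{-s},$$
*locally uniformly in $s\in\mathbb R$. For large $n$ and all $s\ge0$,*
$$\Phi_n(-s)\le Ce^{Cs},\qquad\Phi_n(s)\le C\exp(-cs^{q\wedge1}). \tag{12}$$
*When $q=\infty$, the same holds for any tolerance that is asymptotic to $u_n$.*

*Proof.* *Step 1: large deviations.* We claim that, locally uniformly in $t>0$,
$$\log G_n(tu_n)=-(t^{-\alpha}/\alpha+o(1))K_n. \tag{13}$$
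Put $s=t^{-1-\alpha}$, so that $st-s^\kappa/\kappa=-t^{-\alpha}/\alpha$. Chernoff's bound and D1 give the upper bound. Under the law tilted by $e^{-s\beta_nV}$, they also show that $V/u_n\to s^{\kappa-1}=t$ in probability. Hence, for every $\eta>0$,
$$G_n((t+\eta)u_n)\ge(1-o(1))\,e^{s(t-\eta)K_n}\,\mathbb E_Xe^{-s\beta_nV},$$
which gives the lower bound. Local uniformity follows from monotonicity.

*Step 2: a ratio limit.* We claim that, for fixed $s>0$ and every sequence $v_n\sim u_n$,
$$G_n(v_n-s/\beta_n)/G_n(v_n)\to e^{-s}. \tag{14}$$
Choose $\Lambda\ge2s$ with $c_0\Lambda^{-\kappa}\ge3/\Lambda$. Around each isolated observation $x_i$, place the window $[x_i-r,x_i+r]$. Call the window *neutral* if $D$ vanishes at both of its endpoints.

The function $D$ is non-decreasing on $[x_i-2r,x_i)$ and on $[x_i,x_i+2r]$. If the window is not neutral, it follows that $|D|\ge1$ on a part of the cell of length $r$. That cell then contributes at least $\Lambda$ to $\beta_nV$. On $\{V<2u_n\}$, there are consequently at most $2K_n/\Lambda$ windows that are not neutral, and at least $K_n/\Lambda$ that are.

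A neutral window contains exactly one simulated point $y_i$, and it contributes $\tau_i=\Lambda|y_i-x_i|/r$ to $\beta_nV$. Let $\mathcal G$ be generated by the set of neutral windows and the simulated points outside them. Moving $y_i$ within its window does not alter $D$ outside that window, so $\beta_nV-\sum\tau_i$ is $\mathcal G$-measurable. Given $\mathcal G$, the $y_i$ are independent, with densities proportional to $f$ on their windows. Since $r/R\to0$, the $\tau_i$ have conditional densities $(1+o(1))/\Lambda$ on $[0,\Lambda]$, uniformly in $i$.

Let $\sigma_1$ and $\sigma_2$ be the proportions of neutral windows with $\tau_i\in[0,s)$ and $\tau_i\in[s,2s)$, respectively. Condition on $\mathcal G$, write $\sigma_1$ as an average of indicators, and substitute $\tau_i\mapsto\tau_i+s$ in the $i$th term. This yields
$$\mathbb E_X[\sigma_1;V<v_n-s/\beta_n]=(1+o(1))\,\mathbb E_X[\sigma_2;V<v_n]. \tag{15}$$

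Let $\mathbb Q$ be the law tilted by $e^{-\beta_nV}$. Under $\mathbb Q$ and given $\mathcal G$, the $\tau_i$ are independent, with densities $(1+o(1))e^{-\tau}/(1-e^{-\Lambda})$. Put $\sigma=(1-e^{-s})/(1-e^{-\Lambda})$. For $\eta>0$, let $B$ be the event that there are at least $K_n/\Lambda$ neutral windows and that $|\sigma_1-\sigma|+|\sigma_2-e^{-s}\sigma|>\eta$. Hoeffding's inequality gives $\mathbb Q(B)\le e^{-cK_n}$. For any $v\sim u_n$, D1 and (13) then give
$$\mathbb P_X(B,\,V<v)\le e^{\beta_nv}\,\mathbb E_X[e^{-\beta_nV}]\,\mathbb Q(B)=e^{o(K_n)}G_n(v)\,\mathbb Q(B)=o(G_n(v)).$$
We may thus replace $\sigma_1$ and $\sigma_2$ in (15) by $\sigma$ and $e^{-s}\sigma$. This proves (14).

*Step 3: general weights.* Let $s_n=o(K_n)$ and $\eta_n\to0$. Since $v_n$ in (14) is arbitrary, iteration and monotonicity give
$$\log\{G_n(v-s_n/\beta_n)/G_n(v)\}=-s_n+o(1+|s_n|), \tag{16}$$
uniformly over $|v/u_n-1|\le\eta_n$.

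For $q<\infty$, let $\nu_n$ be the probability measure on $(0,\infty)$ with $\nu_n((t,\infty))=e^{-K_nt^q/q}$. Then
$$\mathbb E_Xw(V+s_n/\beta_n)=\int G_n(tu_n-s_n/\beta_n)\,\nu_n(\mathrm dt).$$
By (13), the range $t>1$ contributes at least $\exp\{-(1/\alpha+1/q+o(1))K_n\}$. Any range $(t_1,t_2]$ contributes at most $\exp\{-(t_2^{-\alpha}/\alpha+t_1^q/q+o(1))K_n\}$. The function $t^{-\alpha}/\alpha+t^q/q$ has its unique minimum at $t=1$, and it diverges at $0$ and $\infty$. A finite partition therefore shows that the integral is asymptotically carried by any neighborhood of $1$, and hence by $|t-1|\le\eta_n$ for some $\eta_n\to0$.

Together with (13) and (16), this proves the first claim of the lemma. It also proves, for every $q\le\infty$, that
$$\log\Phi_n(s_n)=-s_n+o(1+|s_n|)\quad\text{whenever }s_n=o(K_n). \tag{17}$$
In particular, $\Phi_n(s)\to e^{-s}$ locally uniformly.

Because (17) holds for all such sequences, there is an $\eta>0$ such that $|\log\Phi_n(s)+s|\le(1+|s|)/2$ for $|s|\le\eta K_n$ and large $n$. For $s>\eta K_n$, the first claim gives
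$$\Phi_n(-s)\le e^{CK_n},\qquad\Phi_n(s)\le\min\{\Phi_n(\eta K_n),\,e^{CK_n}w(s/\beta_n)\}.$$
Take a large constant $C'$. Using the first entry of the minimum for $s\le C'K_n$, and the second for $s>C'K_n$, we obtain (12). ∎

#### 4.2.3 The bulk of the weighted samples

The weight is carried by an event whose probability is exponentially small in $K_n$. The next lemma shows that the simulated sample nevertheless remains close to $F$. It uses only the continuity of $F$.

**Lemma 6.** *Let $\tilde w\ge0$ be bounded and non-increasing. If $n\ge6$, $\Delta_X\le\delta$ and $n\delta^2\ge\log n$, then*
$$\mathbb E_X[\tilde w(V);\Delta_Y>4\delta]\le8n^3e^{-2n\delta^2}\,\mathbb E_X\tilde w(V).$$

*Proof.* Put $U_j=F(Y_j)$ and $A(v)=\#\{j:U_j\le v\}-nv$. Define $A_X$ in the same way from the observations. Then $|A_X|\le n\delta$ and $D=(A-A_X)\circ F$. Let $M=\lceil2n\delta\rceil$.

Suppose that $\sup A>4n\delta$. The process $A$ has upward jumps of size one, decreases continuously between them, and vanishes at $0$ and $1$. Hence there are $s<t$ such that
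$$A(s)\in[M,M+1),\qquad A(t)=M, \tag{18}$$
$$A\ge M\text{ on }[s,t],\qquad\sup_{[s,t]}A>4n\delta. \tag{19}$$
Here $s$ can be taken to be an order statistic $U_{(j)}$, and necessarily $t=i/n$ for an integer $i$.

Fix $(i,j)$. Condition on $U_{(1)},\dots,U_{(j)}$ and on the points in $[t,1]$, and suppose that $s<t$ and that (18) holds. The remaining $m\le n$ points are IID uniform on $(s,t)$, and the chord of $A$ over $[s,t]$ lies in $[M,M+1)$. Since $M+1+n\delta\le4n\delta$, F2 shows that (19) has conditional probability at most $2e^{-2n\delta^2}$.

By F3, with probability $1/(m+1)$ the process $A$ stays at or below the line from $(s,A(s))$ to $(t,M+1)$. Using F2 again, the event
$$n\delta\le A<M+1\text{ on }[s,t) \tag{20}$$
has conditional probability at least $1/(n+1)-2n^{-2}\ge1/(2n)$.

If a path $A$ satisfies (19) and a path $A'$ satisfies (20), then $A-A'$ is integer valued and exceeds $-1$ on $[s,t)$. Hence $A_X\le A'\le A$ there, and the two paths agree elsewhere. By (7), every configuration in (20) has weight at least that of every configuration in (19). The conditional contribution of (19) is therefore at most $4ne^{-2n\delta^2}$ times the conditional mean of $\tilde w(V)$.

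We sum over the $n^2$ pairs $(i,j)$, and treat $\inf A<-4n\delta$ by reflection. ∎

#### 4.2.4 The pseudo-posterior

Our last assumption is a local identifiability condition.

**A3.** The point $\theta_0$ is interior to $\mathbb T$. The prior is bounded, and it is continuous and positive at $\theta_0$. On $\mathbb T$, we have $\rho(\theta)\le C\|\theta-\theta_0\|$ and $\mathcal E(\theta)\ge c\|\theta-\theta_0\|^2$. Finally, $\mathcal E(\theta_0+h)=h^\top Hh+o(\|h\|^2)$ for a symmetric matrix $H$.

**Theorem 2.** *Let $d=1$ and $0<\alpha<1$, and assume A1–A3. Let $w$ have the form (3), and suppose that the sequences (10) satisfy (11). Then*
$$\|\pi_n-\pi^{(\beta_n)}\|_1\to0\quad\text{in probability},$$
*and*
$$\log c_n=-(1/\alpha+1/q+o_P(1))K_n-\tfrac p2\log(1+\beta_n). \tag{21}$$
*If $\beta_n\to\infty$, then $\pi^{(\beta_n)}$ may be replaced by the density of $\mathcal N(\theta_0,(2\beta_nH)^{-1})$. For $q=\infty$, the conclusions also hold for any data-dependent tolerance $\hat\epsilon_n$ with $\hat\epsilon_n/u_n\to1$ in probability.*

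*Proof.* We fix data satisfying D1–D3 and, where relevant, $\hat\epsilon_n\sim u_n$. By A2, $F(x-\rho(\theta))\le F_\theta(x)\le F(x+\rho(\theta))$. We may therefore use the quantile coupling $Y_j^\theta=F_\theta^{-1}(F(Y_j))$, which moves each point by at most $\rho(\theta)$.

Let $\hat F_X$, $\hat F$ and $\hat F_\theta$ be the empirical distribution functions of the $X_i$, the $Y_j$ and the $Y_j^\theta$. Then $\|\hat F_\theta-F_\theta\|_\infty=\Delta_Y$, and both $\int|\hat F_\theta-\hat F|$ and $\int|F_\theta-F|$ are at most $\rho(\theta)$. In the identity
$$V_\theta-V=2\int(\hat F_\theta-\hat F)(\hat F_\theta+\hat F-2\hat F_X),$$
replace the second factor, and then the first, by $F_\theta-F$. Using A3, we find that
$$|V_\theta-V-\mathcal E(\theta)|\le4\rho(\theta)(\Delta_X+2\Delta_Y)\le C\sqrt{\mathcal E(\theta)}\,(\delta_n+\Delta_Y). \tag{22}$$

In particular, if $\delta\ge\delta_n$ and $\Delta_Y\le8\delta$, then $V_\theta\ge V-C\delta^2$ for all $\theta$. Apply Lemma 6 with $\tilde w=w(\cdot-C\delta^2)$, for $\delta=2^j\delta_n$ and $j\ge0$, and then apply (12). This gives
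$$\frac{\mathbb E_X[w(V_\theta)+w(V);\Delta_Y>4\delta_n]}{\mathbb E_Xw(V)}\le Cn^3\sum_{j\ge0}\exp\{-(2n-C\beta_n)4^j\delta_n^2\}=:e_n,$$
and $e_n$ decays faster than any power of $n$.

Put $s=\beta_n\mathcal E(\theta)$ and $\eta_n=C\sqrt{\beta_n}\,\delta_n\to0$. On $\{\Delta_Y\le4\delta_n\}$, (22) gives $|\beta_n(V_\theta-V)-s|\le\eta_n\sqrt s$. Hence
$$\Phi_n(s+\eta_n\sqrt s)-e_n\le\frac{L_n(\theta)}{\mathbb E_Xw(V)}\le\Phi_n(s-\eta_n\sqrt s)+e_n.$$
By Lemma 5, after decreasing $c$, we have, uniformly in $\theta$,
$$\Big|\frac{L_n(\theta)}{\mathbb E_Xw(V)}-e^{-s}\Big|\le o(1)\exp(-cs^{q\wedge1})+e_n. \tag{23}$$

By A3, the prior integrals of $e^{-s}$ and of $\exp(-cs^{q\wedge1})$ both have exact order $(1+\beta_n)^{-p/2}$, which is much larger than $e_n$. Integrating (23) therefore proves the $L^1$ convergence. It also shows that $c_n\sim\mathbb E_Xw(V)\int\pi e^{-\beta_n\mathcal E}$, which gives (21). The normal approximation follows from the substitution $\theta=\theta_0+h/\sqrt{\beta_n}$ and dominated convergence. ∎

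**Corollary 1.** *Let $d=1$ and $\alpha<1/2$, assume A1–A3, and fix $\epsilon>0$. For $q<\infty$, Theorem 2 applies with*
$$\beta_n=\frac q\epsilon\Big(\frac{C_*\epsilon\,n^{1-2\alpha}}q\Big)^{(q-1)/(q+\alpha)}.$$
*For rejection ABC, the total variation distance between the pseudo-posterior and*
$$\mathcal N\Big(\theta_0,\ \frac{\epsilon^{1+\alpha}}{2C_*\,n^{1-2\alpha}}\,H^{-1}\Big)$$
*tends to zero in probability. The acceptance probability is $\exp\{-(C_*/\alpha+o_P(1))\,\epsilon^{-\alpha}n^{1-2\alpha}\}$.*

*Proof.* Here $K_n$ grows as a positive power of $n$, and $\beta_n=O(n^{1-2\alpha})$. Thus (11) holds, and the formulas follow from (10) and (21). ∎

In applications, the tolerance is usually set through the acceptance rate. The next result locates the rate at which the data begin to have an effect.

**Corollary 2.** *Let $d=1$ and $\alpha<1/2$, and assume A1–A3. Let the rejection tolerance $\hat\epsilon_n$ be the $\omega_n$-quantile of $V_\theta$, given the observations, when $\theta$ is drawn from $\pi$. Suppose that $\omega_n\to0$ and*
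$$n^{-(1-2\alpha)/(1+\alpha)}\log(1/\omega_n)\to\ell\in[0,\infty).$$
*Then $\|\pi_n-\pi^{(\beta)}\|_1\to0$ in probability, where $\beta=\{(\alpha\ell)^{1+\alpha}/C_*\}^{1/\alpha}$. The limit is the prior if and only if $\ell=0$.*

*Proof.* Define $u_n$ by requiring that $K_n=\alpha\log(1/\omega_n)$ in (10). Then $K_n\to\infty$ and $\beta_n\to\beta$. By (21), for each $t>0$, the acceptance probability at tolerance $tu_n$ is $\omega_n^{\,t^{-\alpha}+o_P(1)}$. Hence $\hat\epsilon_n/u_n\to1$ in probability, and Theorem 2 applies. ∎

## 5 Illustrations

### 5.1 A stable location model

Let $Y^\theta-\theta$ have characteristic function $e^{-|t|^\alpha}$, and let the prior be uniform on a bounded open interval that contains $\theta_0$. For $\alpha<1$, assumptions A1–A3 hold with
$$a(\pm1)=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}\pi,\qquad\rho(\theta)=|\theta-\theta_0|,\qquad H=2\int f^2=\frac{2^{1-1/\alpha}\,\Gamma(1+1/\alpha)}\pi.$$
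For $\alpha=1/4$ and fixed $\epsilon$, Theorem 2 gives the following.

| Weight | $\beta_n$ | Pseudo-posterior | $-\log c_n$ |
|---|---|---|---|
| $e^{-\sqrt u/\epsilon}$ | $\asymp n^{-1/3}$ | tends to the prior | $\asymp n^{1/3}$ |
| $e^{-u/\epsilon}$ | $1/\epsilon$ | tends to (1), normalized | $\asymp n^{2/5}$ |
| $e^{-u^2/\epsilon}$ | $\asymp n^{2/9}$ | normal, with scale $\asymp n^{-1/9}$ | $\asymp n^{4/9}$ |
| $\mathbf 1\{u<\epsilon\}$ | $\asymp n^{1/2}$ | normal, with scale $\asymp n^{-1/4}$ | $\asymp n^{1/2}$ |

Formula (1) is correct only in the second row. In the last row, it would predict a uniform distribution on a fixed interval. By Corollary 2, any acceptance rate $n^{-A}$, with $A>0$, returns the prior.

For $1/2\le\alpha<1$, the effect appears when the tolerance decreases. Theorem 2 applies to rejection ABC whenever
$$(n^{-2\alpha}\log n)^{1/(1+\alpha)}\ll\epsilon_n\ll n^{1/\alpha-2}.$$
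The limiting variance has order $\epsilon_n/K_n$. This is smaller than the order $\epsilon_n$ suggested by (1).

### 5.2 A multivariate mixture

Consider a mixture of multivariate Student laws with $\alpha$ degrees of freedom, known proportions and known scale matrices. Let the unknown centres lie in a bounded set. Then A1 holds, and A2 follows by giving both simulations the same component label and the same noise. Under the prior condition of Theorem 1, and for $\alpha<1/2$, the same three outcomes occur in every dimension: the prior for $q<1$, the limit (1) for $q=1$, and concentration in energy distance for $q>1$.

## 6 Conclusion

We have determined the large sample behavior of energy statistic ABC for location-type models with power-law tails. Above tail index $1/2$, the limit of Nguyen et al. (2020) remains valid. Below it, only the decay rate of the weight function matters. For univariate data, we have also obtained the effective temperature, the normal limit and the logarithmic asymptotics of the acceptance probability.

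These results separate the target of the algorithm from what can be computed. For univariate data with $\alpha<1/2$, the fixed-tolerance rejection target is more accurate than (1) suggests, but no polynomially decaying acceptance rate retains any information about $\theta$ in the limit.

Two questions remain open. The first is the effective temperature for $d\ge2$, since Lemmas 3–6 use the ordering of the line. The second concerns parameters that change the tails, such as a scale or the index $\alpha$, which A2 excludes.
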